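\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\pto}{\xrightarrow{p}}

\title{Anytime-Valid and Efficient Inference for Temporal-Difference
Learning in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference from temporal-difference (TD) iterates must balance a Markov bias,
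which calls for a small stepsize, against an initialization effect, which calls
for a large one. For a prespecified contrast, we avoid this conflict by running
the adjoint of the constant-stepsize recursion. The features may take values in
a Hilbert space. If the value function is realizable with a known norm bound,
one pass with three vectors of memory gives a confidence sequence that is valid
at every sample size, without Markov, stationarity, or mixing assumptions. On a
uniformly ergodic chain, its expected width is within a factor
$C\sqrt{\log\log n}$ of the minimax length for that particular chain, feature
map, and contrast. The constant depends on neither the dimension nor the feature
spectrum. Root-$n$ inference is possible exactly for contrasts that are
continuous in the stationary $L^2$ norm. For all of them, the same estimator
obeys a functional central limit theorem with the least-squares TD variance, and
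self-normalized intervals have asymptotically exact coverage, with no eigenvalue
or source condition. Horizon-indexed Richardson--Romberg intervals can fail
completely in this setting. Without realizability, a lagged recursion gives the
same limit for the projected Bellman solution under a logarithmic source
condition, which is automatic in finite dimension.
\end{abstract}

\begin{quote}\small\textbf{Keywords:} temporal-difference learning, confidence
sequence, self-normalization, adjoint recursion, functional central limit
theorem\end{quote}

\section{Introduction}

\subsection{Overview and Inferential Targets}

TD learning estimates a value function from one trajectory, with memory linear
in the number of features. \citet{ZZS} attach a self-normalized confidence
interval to its constant-stepsize version and distinguish two regimes. If the
stepsize is fixed, the interval covers a target that depends on the stepsize. To
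cover the projected Bellman solution $\theta^*$, the stepsize must vanish with a
horizon declared in advance, and Richardson--Romberg (RR) extrapolation must
remove the remaining shift. Their theory is asymptotic and fixed-dimensional,
and some of their higher-dimensional experiments undercover at small stepsizes.
They leave confidence sequences and adaptive stepsize selection open.

These difficulties have a common source. The error of averaged TD contains two
terms that cannot be read from the iterates: a Markov bias that grows with the
stepsize, and an initialization effect that shrinks with it. In fixed dimension,
a window of stepsizes makes both negligible. When the eigenvalues of the feature
covariance accumulate at zero, every vanishing stepsize sequence in that window
can fail (Proposition~\ref{prop:rr}).

We transpose the problem. Let $\psi=\ip{r}{\theta^*}$ be the contrast of
interest, $\varphi_t$ the feature vector at time $t$, and $\delta_t$ the TD error
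at $\theta^*$. For any scalar weights $w_t$,
\begin{equation}\label{eq:identity}
 \sum_{t=1}^n w_tR_{t+1}-n\psi=\sum_{t=1}^n w_t\delta_t-\ip{\theta^*}{D_n},
 \qquad
 D_n:=\sum_{t=1}^n\{r-w_t(\varphi_t-\gamma\varphi_{t+1})\}.
\end{equation}
If the value function is realizable and $w_t$ is chosen before the transition,
the first term on the right is a martingale, however slowly the data mix. The
second is controlled by the \emph{imbalance} $D_n$, which is observed. The
adjoint TD recursion chooses $w_t$ by feeding the imbalance back, and the
imbalance also signals when the stepsize must be raised. The main work is to show
that this feedback loses nothing, even though the recursion has no contraction
rate and need not have a stationary law. Table~\ref{tab:regimes} lists the
resulting guarantees.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Value function & Sampling & Contrast & Guarantee\\
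\midrule
Realizable & Arbitrary & Arbitrary & Coverage at all times\\
Realizable & Uniformly ergodic & Arbitrary & Near-minimax width\\
Realizable & Uniformly ergodic & $L^2$-continuous & Root-$n$ functional limit\\
Misspecified & Uniformly ergodic & Logarithmic source condition & Self-normalized limit\\
\bottomrule
\end{tabular}
\caption{Inferential regimes. The center is $\psi$ and the dimension is
unrestricted in every row. The first three rows use the same algorithm.}
\label{tab:regimes}
\end{table}

\subsection{Contributions}

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item We construct a variance-adaptive confidence sequence that needs no mixing
time, eigenvalue bound, burn-in, or horizon (Theorem~\ref{thm:cs}). We bound its
width for every contrast and prove a matching lower bound, up to the iterated
logarithm, for procedures that know the transition kernel and store all the data
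(Theorem~\ref{thm:width}).
\item We show that a fixed stepsize drives the imbalance to $o_p(\sqrt n)$ for
every $L^2$-continuous contrast (Theorem~\ref{thm:imbalance}). With a data-driven
stepsize, this gives a functional central limit theorem (FCLT) with the
least-squares TD variance whenever root-$n$ inference is possible at all
(Theorem~\ref{thm:fclt} and Corollary~\ref{cor:sn}).
\item We extend self-normalized inference to the projected Bellman solution of a
misspecified infinite-dimensional model, without extrapolation or burn-in
(Theorem~\ref{thm:mis}).
\end{enumerate}

\subsection{Relation to Existing Work}

The Markov bias of constant-stepsize TD and its RR correction are due to
\citet{Huo22,Huo24}. Self-normalization \citep{KVB,Shao} is applied to Markovian
stochastic approximation by \citet{LLZ} and \citet{ZZS}, and \citet{Sam} give
Berry--Esseen and bootstrap bounds. These results depend on a positive
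contraction rate. \citet{KB} and \citet{LO} remove the smallest eigenvalue from
estimation bounds, but do not construct intervals. \citet{BR} obtain
data-adaptive time-uniform envelopes for the TD iterates from their
contraction-plus-noise structure. Finite-sample intervals derived from
least-squares confidence ellipsoids \citep{APS,DJW} store a matrix and pay a
factor that grows with the dimension.

The closest methodological precedent is the $W$-decorrelation of \citet{DMST}
for adaptive linear regression. They use predictable weights to split the error
into a martingale and a bias, and observe that their weights amount to
stochastic gradient descent run in reverse. Their guarantees are in fixed
dimension, with a regularization level chosen from a lower bound on the smallest
eigenvalue. Time reversal also appears in reverse experience replay \citep{RER}
and, as a proof device, in \citet{Peng}. Dual recursions for occupancy ratios go
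back at least to \citet{HM}. For independent data and offline computation,
balancing weights are efficient under weak conditions \citep{HMZ}, and the
modulus of continuity of \citet{Donoho} governs irregular functionals
\citep{Mou}. For Markov decision processes, \citet{KU} obtain efficiency under
rate conditions on two nuisance estimators. We know of no earlier counterpart of
Theorem~\ref{thm:width}(a) or Theorem~\ref{thm:fclt} for a one-pass first-order
method on a single trajectory.

Several tools are borrowed. The telescoping in Lemma~\ref{lem:energy} follows the
worst-case analysis of TD by \citet{SW}. Theorem~\ref{thm:cs} combines the
stitched empirical-Bernstein method of \citet{HRMS} with the regret bound of
\citet{Zink}. Martingale--coboundary decompositions are due to \citet{Gordin},
and our continuity condition is analogous to the finite-variance condition of
\citet{KV}.

Sections~\ref{sec:setup} and~\ref{sec:assumptions} give the algorithm and the
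assumptions. Sections~\ref{sec:finite}--\ref{sec:mis} state the results, and the
appendices prove them.

\section{Policy Evaluation and the Adjoint Recursion}\label{sec:setup}

\subsection{Features and Contrasts}

A fixed policy generates states $S_t$ and rewards $R_{t+1}$, with discount factor
$\gamma\in[0,1)$. The feature map $\varphi$ takes values in a separable Hilbert
space $\cH$, which may be $\mathbb R^d$. Write
\[
 \varphi_t:=\varphi(S_t),\qquad \chi_t:=\varphi_t-\gamma\varphi_{t+1},\qquad
 A_t\theta:=\varphi_t\ip{\chi_t}{\theta},\qquad
 \delta_t:=R_{t+1}-\ip{\chi_t}{\theta^*}.
\]
The TD update is $\theta\mapsto(I-\alpha A_t)\theta+\alpha R_{t+1}\varphi_t$.
Under stationarity, the projected Bellman solution is defined by
$\E[\varphi_t\delta_t]=0$. The target is $\psi=\ip{r}{\theta^*}$, where $r\in\cH$
is fixed before the run and scaled so that $\|r\|=1$.

\subsection{The Adjoint Recursion}

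At a constant stepsize $\alpha$, start from $z_1=0$ and set
\begin{equation}\label{eq:adjoint}
 w_t=\alpha\ip{\varphi_t}{z_t},\qquad
 z_{t+1}=z_t+r-w_t\chi_t=(I-\alpha A_t^*)z_t+r,
\end{equation}
so that $z_{n+1}=D_n$. The estimator is
\[
 \widehat\psi_n:=X_n/n,\qquad X_n:=\sum_{t=1}^nw_tR_{t+1}.
\]
Identity \eqref{eq:identity} follows from
$R_{t+1}=\delta_t+\ip{\chi_t}{\theta^*}$. By summation by parts,
$\widehat\psi_n$ is the averaged contrast of constant-stepsize TD run from zero
\emph{backward} through the trajectory. Because $r$ is prespecified,
\eqref{eq:adjoint} computes this quantity forward in time, for all $n$ at once.

\subsection{Online Stepsize Selection}

Let $\bar\alpha:=(1-\gamma)/4$. Algorithm~\ref{alg} divides time into epochs
$[N,2N)$ with $N=2^k$. An epoch consists of \emph{phases}, each a fresh run of
\eqref{eq:adjoint}. The first phase has a small stepsize. When the imbalance of a
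phase exceeds its budget, a new phase starts with twice the stepsize. A phase
with stepsize $\bar\alpha$ runs to the end of the epoch.

\begin{algorithm}[htbp]
\caption{Adjoint TD with a data-driven stepsize}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} contrast $r$, discount factor $\gamma$. Set $X_0=0$, $D_0=0$.
\FOR{$k=0,1,2,\ldots$}
 \STATE $N\leftarrow2^k$; level $\ell\leftarrow1+\lfloor k/4\rfloor$; $z\leftarrow0$.
 \FOR{$t=N,\ldots,2N-1$}
  \STATE $\alpha_t\leftarrow2^{1-\ell}\bar\alpha$;
         $w_t\leftarrow\alpha_t\ip{\varphi_t}{z}$. Observe $R_{t+1},S_{t+1}$.
  \STATE $X_t\leftarrow X_{t-1}+w_tR_{t+1}$;
         $D_t\leftarrow D_{t-1}+r-w_t\chi_t$; $z\leftarrow z+r-w_t\chi_t$.
  \STATE If $\ell\ge2$ and $\|z\|>\sqrt N/\ell^2$, set $z\leftarrow0$ and
         $\ell\leftarrow\ell-1$.
 \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Assumptions and Regular Contrasts}\label{sec:assumptions}

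Let $\cF_t$ be generated by the states and rewards with index at most $t$.

\begin{assumption}[Boundedness]\label{a:bound}
We have $\|\varphi\|\le1$, $|R_t|\le1$, and $\|\theta^*\|\le B$ for some $B>0$.
\end{assumption}

Thus $\|\chi_t\|\le2$ and $|\delta_t|\le K:=1+2B$.

\begin{assumption}[Bellman consistency]\label{a:real}
For every $t$, $\E[\delta_t\mid\cF_t]=0$.
\end{assumption}

For a Markov reward process, this says that the value function is
$\ip{\varphi(\cdot)}{\theta^*}$. It holds for finite tabular models, for linear
Markov decision processes, and for value functions in a reproducing kernel
Hilbert space. It does not require the states to be Markov or recurrent.

\begin{assumption}[Markov sampling]\label{a:mix}
The process is stationary, and the law of $(R_{t+1},S_{t+1})$ given $\cF_t$
depends only on $S_t$. The state kernel $P$ and its invariant law $\mu$ satisfy
$\sup_s\sup_{|f|\le1}|P^kf(s)-\mu f|\le C_0\rho^k$ for some $\rho<1$ and all
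$k\ge0$. The operator $\Sigma:=\E[\varphi_t\otimes\varphi_t]$ is injective.
\end{assumption}

Injectivity only excludes redundant features. No lower bound on the spectrum of
$\Sigma$ is imposed. Let $\Phi\theta:=\ip{\varphi(\cdot)}{\theta}$, let
$\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and let $\cV$ be the closure of
$\Phi\cH$ in $L^2(\mu)$. The difficulty of a contrast is measured by
\begin{equation}\label{eq:modulus}
 \omega_n^2:=\ip{r}{(I+n\Sigma)^{-1}r}
 =\sup_{\theta\ne0}\frac{\ip{r}{\theta}^2}{\|\theta\|^2+n\|\Phi\theta\|_\mu^2}.
\end{equation}
The sequence $n\omega_n^2$ is nondecreasing and at least $1/2$. We call $r$
\emph{regular} if it is bounded, that is, if $|\ip{r}{\theta}|$ is at most a
multiple of $\|\Phi\theta\|_\mu$. Equivalently, $r=\E[q(S_t)\varphi_t]$ for some
$q\in L^2(\mu)$. Examples are the value of a state of positive stationary
probability and the mean value under a start distribution with a
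square-integrable density.

The form $(g,v)\mapsto\ip{g}{(I-\gamma P)v}_\mu$ is bounded and
$(1-\gamma)$-coercive on $\cV$. By the Lax--Milgram lemma, every $q\in L^2(\mu)$
determines a unique $g\in\cV$ with
\begin{equation}\label{eq:lax}
 \E[g(S_t)\chi_t]=\E[q(S_t)\varphi_t],\qquad
 \|g\|_\mu\le\|q\|_\mu/(1-\gamma).
\end{equation}
A regular contrast therefore has a unique \emph{oracle weight} $w^*\in\cV$ with
$\E[w^*(S_t)\chi_t]=r$. Put $w_t^*:=w^*(S_t)$, and let $\sigma^2$ be the long-run
variance of $w_t^*\delta_t$. In finite dimension, $w^*=\Phi\bar A^{-\top}r$ with
$\bar A=\E A_t$. Then $\sigma^2$ is the least-squares TD variance, denoted
$r^\top\Omega_0r$ by \citet{ZZS}. If $\cV=L^2(\mu)$, then $w^*_t\delta_t$ is the
efficient influence function of \citet{KU}.

\section{Finite-Sample Theory}\label{sec:finite}

\subsection{A Confidence Sequence without Mixing}

The errors $\delta_t$ are not observed. To estimate them, run projected TD on the
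same trajectory, starting from $\theta_1=0$:
\[
 \widehat\delta_t:=R_{t+1}-\ip{\chi_t}{\theta_t},\qquad
 \theta_{t+1}:=\operatorname{Proj}_{\|\theta\|\le B}
 \bigl(\theta_t+\beta_t\widehat\delta_t\varphi_t\bigr),\qquad
 \beta_t:=\frac{B}{K\sqrt t}.
\]
Fix $\eta\in(0,1)$. With $I_t:=\mathbf 1\{|w_t|\le t^{1/8}\}$ and
$\mathcal E_n:=16BK\sqrt{n\log(4n^2/\eta)}$, define
\[
 \widehat V_n:=\Bigl\{\Bigl(\sum_{t\le n}I_tw_t^2\widehat\delta_t^{\,2}\Bigr)^{1/2}
 +n^{1/8}\mathcal E_n^{1/2}\Bigr\}^2+K^2\sum_{t\le n}(1-I_t)w_t^2 .
\]
For $j\ge1$, let $\lambda_j:=e^{-j/\log(j+2)}$ and
$\pi_j:=1/\log_2(j+1)-1/\log_2(j+2)$, so that $\sum_j\pi_j=1$. With
$b_n:=Kn^{1/8}$, the radius is
\begin{equation}\label{eq:radius}
 \rad_n:=\frac{B\|D_n\|}{n}+\frac1n\inf_{j:\,\lambda_jb_n<1}
 \Bigl\{\frac{\log\{4/(\eta\pi_j)\}}{\lambda_j}
 +\frac{\lambda_j\widehat V_n}{2(1-\lambda_jb_n)}\Bigr\}.
\end{equation}
The whole procedure stores the vectors $z$, $D_t$, $\theta_t$ and a few scalars.
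In $\mathbb R^d$, an update costs $O(d)$.

\begin{theorem}[Time-uniform coverage]\label{thm:cs}
Suppose Assumptions~\ref{a:bound} and~\ref{a:real} hold. For any
$\cF_t$-measurable weights $w_t$, including those of Algorithm~\ref{alg},
\[
 \Pr\bigl(|\widehat\psi_n-\psi|\le\rad_n\text{ for all }n\ge1\bigr)\ge1-\eta.
\]
\end{theorem}

Coverage thus survives optional stopping and any choice of stepsize based on the
past. Assumption~\ref{a:real} cannot simply be dropped. Take $\varphi\equiv1$ and
a symmetric two-state chain with different rewards in the two states. If it
switches rarely enough, then with probability near $1/2$ its first $n$
observations are those of a chain that never leaves the first state, although
the two projected Bellman solutions differ.

\subsection{Optimality of the Width}

\begin{theorem}[Width for every contrast]\label{thm:width}
Suppose Assumptions~\ref{a:bound}--\ref{a:mix} hold.
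\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is a constant $C$, depending only on $(\gamma,C_0,\rho,B,\eta)$, such
that Algorithm~\ref{alg} satisfies, for every contrast and all $n\ge16$,
\[
 \E(\widehat\psi_n-\psi)^2\le C\omega_n^2,\qquad
 \E\rad_n\le C\omega_n\sqrt{\log\log n}.
\]
\item Fix $P$, $\varphi$, $r$, and $n$. Suppose an interval based on $n$
transitions covers $\psi$ with probability at least $3/4$ under every reward law
satisfying Assumptions~\ref{a:bound}--\ref{a:mix}. When the rewards are
independent random signs, its expected length is at least
$\min(B,1/2)\,\omega_n/16$.
\end{enumerate}
\end{theorem}

The comparison is made separately for each chain, feature map, and contrast. It
includes irregular contrasts, for which the algorithm attains the slower rate
$\omega_n$ without knowing it. Part (b) also shows that valid intervals of length
$O(n^{-1/2})$ can exist only for regular contrasts.

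\section{Limit Theory for Regular Contrasts}\label{sec:limit}

\subsection{The Imbalance at a Fixed Stepsize}

For regular $r$, the proof of Theorem~\ref{thm:width} gives
$\|D_n\|=O_p(\sqrt n)$, the same order as the martingale in \eqref{eq:identity}.
A limit theorem requires more.

\begin{theorem}[Vanishing imbalance]\label{thm:imbalance}
Suppose Assumptions~\ref{a:bound} and~\ref{a:mix} hold. There is
$\alpha_0\in(0,\bar\alpha]$, depending only on $(\gamma,C_0,\rho)$, such that for
every fixed $\alpha\in(0,\alpha_0]$, regular $r$, and $\varepsilon>0$, the
recursion \eqref{eq:adjoint} satisfies
\[
 \sup_s\Pr\Bigl(\max_{t\le N+1}\|z_t\|>\varepsilon\sqrt N\Bigm|S_1=s\Bigr)
 \longrightarrow0\qquad(N\to\infty).
\]
\end{theorem}

Algorithm~\ref{alg} does not need to know $\alpha_0$. The theorem implies that
any fixed, sufficiently small stepsize eventually stays within its budget with
high probability. The selected stepsize and the normalized imbalance therefore
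tend to zero together, at whatever rate the instance allows.

\subsection{FCLT and Self-Normalized Inference}

\begin{theorem}[FCLT for every regular contrast]\label{thm:fclt}
Suppose Assumptions~\ref{a:bound}--\ref{a:mix} hold and $r$ is regular. For
Algorithm~\ref{alg},
\begin{equation}\label{eq:linear}
 n^{-1/2}\max_{s\le n}\Bigl|X_s-s\psi-\sum_{t\le s}w_t^*\delta_t\Bigr|\pto0.
\end{equation}
Consequently,
$n^{-1/2}(X_{\lfloor nu\rfloor}-\lfloor nu\rfloor\psi)\Rightarrow\sigma W(u)$ in
$D[0,1]$, where $W$ is standard Brownian motion. Moreover,
$\widehat V_n/n\pto\sigma^2$ and
\[
 \rad_n\le\{\sigma+o_p(1)\}\sqrt{2\log\log n/n}.
\]
\end{theorem}

The last expression is the iterated-logarithm envelope of the oracle average
$n^{-1}\sum w_t^*\delta_t$, with its exact constant. To first order, nothing is
lost by not knowing the oracle weight, the variance, or the mixing time.

\begin{corollary}[Self-normalized inference]\label{cor:sn}
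In Theorem~\ref{thm:fclt}, suppose $\sigma>0$, and let
$\widehat V_n^{\rm SN}:=n^{-2}\sum_{s\le n}(X_s-s\widehat\psi_n)^2$. Then
\begin{equation}\label{eq:sn}
 \frac{n(\widehat\psi_n-\psi)^2}{\widehat V_n^{\rm SN}}\Rightarrow
 \frac{W(1)^2}{\int_0^1\{W(u)-uW(1)\}^2\,du}.
\end{equation}
\end{corollary}

This follows by continuous mapping. The critical values and the online update of
the normalizer in \citet{ZZS} apply unchanged, and the resulting interval does
not use $B$.

\subsection{Failure of Horizon-Indexed Extrapolation}

\begin{proposition}\label{prop:rr}
Fix an RR design, that is, finitely many nodes $a_i>0$ with weights summing to
one. Fix stepsizes with $\alpha_n\to0$ and $\alpha_n\sqrt n\to\infty$. Consider
the self-normalized interval computed from the weighted combination of TD runs
with stepsizes $a_i\alpha_n$, started from zero. There is a single instance
satisfying Assumptions~\ref{a:bound}--\ref{a:mix}, with $r$ regular and
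$\sigma>0$, on which its coverage tends to zero along a subsequence.
\end{proposition}

The instance has $\gamma=0$, independent states, and infinitely many features,
so there is no conflict with the fixed-dimensional theorem of \citet{ZZS}. One
slowly learned coordinate shifts all iterates by nearly the same amount, and the
bridge centering hides this shift from the normalizer.

\section{Inference for the Projected Bellman Solution}\label{sec:mis}

Without Assumption~\ref{a:real}, $\delta_t$ is correlated with the recent past.
We remove this correlation by delaying the feedback. For a horizon $n$, let
$m:=2\lceil\log^2n\rceil$ and $\alpha:=\bar\alpha/(2m)$. Set $z_t=0$ for $t\le1$
and, for $t\ge1$,
\begin{equation}\label{eq:lag}
 w_t=\alpha\ip{\varphi_t}{z_{t-m}},\qquad z_{t+1}=z_t+r-w_t\chi_t .
\end{equation}
This stores $O(\log^2n)$ vectors.

\begin{theorem}[Misspecified value function]\label{thm:mis}
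Suppose Assumptions~\ref{a:bound} and~\ref{a:mix} hold, $\E[\varphi_t\delta_t]=0$,
and $r$ is regular with
\begin{equation}\label{eq:source}
 \inf_{u\in\cH}\bigl\{\|w^*-\Phi u\|_\mu^2+\|u\|^2/T\bigr\}=O(1/\log^{2}T)
 \qquad(T\to\infty).
\end{equation}
Then the weights \eqref{eq:lag} satisfy
$\max_{s\le n}\E|X_s-s\psi-\sum_{t\le s}w_t^*\delta_t|^2=o(n)$. Hence
$\sqrt n(\widehat\psi_n-\psi)\Rightarrow N(0,\sigma^2)$, and \eqref{eq:sn} holds
if $\sigma>0$.
\end{theorem}

The left side of \eqref{eq:source} tends to zero for every regular contrast, so
the condition asks only for a logarithmic rate. In finite dimension the rate is
$O(1/T)$.

\section{Discussion}

For a prespecified contrast, the adjoint recursion replaces an unobserved bias by
an observed imbalance. Under realizability, one algorithm is then valid on every
data stream, near-minimax for every contrast on a uniformly ergodic chain, and
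asymptotically equivalent to the oracle whenever a root-$n$ rate exists.

The results have limits. The finite-sample guarantee needs realizability and a
norm bound. The constant in Theorem~\ref{thm:width}(a) is not optimized in the
discount factor or the mixing rate, and the lower-order term in $\widehat V_n$
may be large at moderate sample sizes. We report no numerical experiments.
Theorem~\ref{thm:mis} is asymptotic, and we do not know whether
\eqref{eq:source} can be removed. Finally, memory is counted in elements of
$\cH$. In a kernel implementation, the representation of each element grows with
$n$.

\appendix
\section{Energy and Coboundary Lemmas}

Throughout the appendices, $0<\alpha\le\bar\alpha$, $\kappa:=(1-\gamma)/2$, and
$\|Y\|_2^2:=\E\|Y\|^2$. Put $T_t:=I-\alpha A_t^*$ and
$T_{a:b}:=T_{b-1}\cdots T_a$, with $T_{a:a}=I$. Constants $C$ depend only on
$(\gamma,C_0,\rho,B,\eta)$ unless stated otherwise. Under
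Assumption~\ref{a:mix} we use the two-sided stationary process.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $x_{t+1}=x_t-v_t\chi_t+f_t$, where $v_t=p_t+c_t$ and
$p_t:=\alpha\ip{\varphi_t}{x_t}$. The energy $L_t:=\alpha\|x_t\|^2-p_t^2$
satisfies $\frac34\alpha\|x_t\|^2\le L_t\le\alpha\|x_t\|^2$ and
\begin{equation}\label{eq:energy}
 L_{t+1}+\kappa v_t^2\le L_t+c_t^2+2\alpha\ip{f_t}{x_t}+2\alpha\|f_t\|^2 .
\end{equation}
In particular, on every path $\|T_{a:b}\|\le2$, and $\lim_b\|T_{a:b}x\|$ exists
for every $x$.
\end{lemma}

\begin{proof}
The bounds on $L_t$ follow from $\alpha\le1/4$. Take squared norms in
$x_{t+1}-\gamma v_t\varphi_{t+1}=x_t+(f_t-v_t\varphi_t)$ and multiply by $\alpha$:
\[
 \alpha\|x_{t+1}\|^2-2\gamma v_tp_{t+1}\le
 \alpha\|x_t\|^2-2v_tp_t+2\alpha\ip{f_t}{x_t}+2\alpha\|f_t\|^2+2\alpha v_t^2 .
\]
Now use $2\gamma v_tp_{t+1}\le\gamma v_t^2+p_{t+1}^2$,
$-2v_tp_t=c_t^2-v_t^2-p_t^2$, and $1-\gamma-2\alpha\ge\kappa$. If $f_t=0$ and
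$c_t=0$, then $L_t$ is nonincreasing and $\sum p_t^2<\infty$, which gives the
last claim.
\end{proof}

Under Assumption~\ref{a:mix}, $P^k-\mu$ has norm at most $C_0\rho^k$ on
$L^\infty(\mu)$ and at most $2$ on $L^1(\mu)$. By interpolation,
\begin{equation}\label{eq:gap}
 \|P^k-\mu\|_{L^2(\mu)\to L^2(\mu)}\le C\rho^{k/2}.
\end{equation}
The same bound holds for the adjoint kernel $P^*$ and, coordinatewise, for
$\cH$-valued functions. Define the response to a forcing sequence by
$J_Nf:=\sum_{t=0}^{N-1}T_{t+1:N}f_t$.

\begin{lemma}[Centered forcing]\label{lem:poisson}
Suppose Assumptions~\ref{a:bound} and~\ref{a:mix} hold. Let $f_t$ be a centered
$\cH$-valued function of $(S_t,R_{t+1},S_{t+1})$, with
$\sup_t\|f_t\|_2<\infty$. Put
\[
 h_t:=\sum_{k\ge0}\E[f_{t+k}\mid S_t],\qquad \zeta_t:=f_t+h_{t+1}-h_t .
\]
Then $\E[\zeta_t\mid\cF_t]=0$ and
$\|h_t\|_2+\|\zeta_t\|_2\le C\sup_s\|f_s\|_2$. Also
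$\|J_Nf\|_2^2\le C\sum_{t<N}\|f_t\|_2^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap}, $\|h_t\|_2\le C\sum_k\rho^{k/2}\|f_{t+k}\|_2$. This and the
Markov property give the first two claims. For the last, set $f_t=0$ for
$t\ge N$. Then $h_N=0$, and Young's convolution inequality gives
$\sum_{t=0}^{N-1}(\|h_t\|_2^2+\|\zeta_t\|_2^2)\le C\sum_{t=0}^{N-1}\|f_t\|_2^2$.
The sequence $x_t=J_tf+h_t$ satisfies Lemma~\ref{lem:energy} with forcing
$\zeta_t$ and $c_t=-\alpha\ip{\varphi_t}{h_t}$. Sum \eqref{eq:energy}, take
expectations, and divide by $\alpha$.
\end{proof}

\section{Proof of Time-Uniform Coverage}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
\emph{Step 1: the estimated TD errors.} Put
$e_t=\ip{\varphi_t}{\theta_t-\theta^*}$,
$e_t'=\ip{\varphi_{t+1}}{\theta_t-\theta^*}$, and
$\Delta_t=\widehat\delta_t-\delta_t=\gamma e_t'-e_t$. Projection is nonexpansive,
so
\[
 \|\theta_{t+1}-\theta^*\|^2\le
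 \|\theta_t-\theta^*\|^2+2\beta_t\widehat\delta_te_t+\beta_t^2K^2.
\]
Dividing by $2\beta_t$ and summing by parts gives
\[
 -\sum_{t\le n}\widehat\delta_te_t\le\frac{2B^2}{\beta_n}
 +\frac{K^2}2\sum_{t\le n}\beta_t\le3BK\sqrt n .
\]
Since $|e_t|,|e_t'|\le2B$ and $|e_t'-e_{t+1}|\le B/\sqrt t$, we have
$\sum_{t\le n}(e_t'^2-e_t^2)\le8B^2\sqrt n+4B^2\le6BK\sqrt n$. The identity
$\Delta_t^2=\gamma^2e_t'^2-e_t^2-2e_t\Delta_t$ now yields
\begin{equation}\label{eq:Delta}
 \sum_{t\le n}\Delta_t^2\le12BK\sqrt n+2\sum_{t\le n}e_t\delta_t .
\end{equation}
The last sum is a martingale with increments bounded by $2BK$. Apply Azuma's
inequality at time $n$ with error probability $\eta/\{2n(n+1)\}$. With
probability at least $1-\eta/2$, the right side of \eqref{eq:Delta} is then at
most $\mathcal E_n$ for all $n$. Let
$y_t:=I_tw_t^2\delta_t^2+(1-I_t)K^2w_t^2$. On this event, the triangle inequality
gives $\sum_{t\le n}y_t\le\widehat V_n$ for all $n$.

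\emph{Step 2: the martingale.} If $0<\lambda b_t<1$, then for either sign
\[
 \E\Bigl[\exp\Bigl\{\pm\lambda w_t\delta_t
 -\frac{\lambda^2y_t}{2(1-\lambda b_t)}\Bigr\}\Bigm|\cF_t\Bigr]\le1 .
\]
On $\{I_t=0\}$ this is Hoeffding's lemma. On $\{I_t=1\}$ it follows from
$x-x^2/\{2(1-a)\}\le\log(1+x)$ for $x\ge-a$, with $a=\lambda b_t$. Apply Ville's
inequality with error probability $\eta\pi_j/4$ to each $\lambda_j$ and each
sign, over the times $n$ with $\lambda_jb_n<1$. Since $b_t$ is increasing, with
probability at least $1-\eta/2$,
\[
 \Bigl|\sum_{t\le n}w_t\delta_t\Bigr|\le\frac{\log\{4/(\eta\pi_j)\}}{\lambda_j}
 +\frac{\lambda_j\sum_{t\le n}y_t}{2(1-\lambda_jb_n)}
\]
for all such pairs $(j,n)$. Combine this with Step 1 and \eqref{eq:identity}.
\end{proof}

\section{Proof of the Width Bounds}

\subsection{Inequalities within an Epoch}

Fix an epoch $[N,2N)$. Let $z_t$ be the vector used to compute $w_t$, and let
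$z_{t+1}^-=z_t+r-w_t\chi_t$ be its update before any restart. The contribution of
the epoch to $D_n$ is the sum, over its phases, of their latest values of $z^-$.
Every level in use satisfies $\ell^2\le4^{\ell-1}\le\sqrt N$. Hence
\begin{equation}\label{eq:budget}
 \|z_{t+1}^-\|\le\tfrac32\|z_t\|+1\le3\sqrt N/\ell^2
 \qquad\text{throughout a phase of level }\ell\ge2 .
\end{equation}

Take any $g\in L^2(\mu)$ and $u\in\cH$, and put $r_0:=r-\E[g(S_t)\chi_t]$. Let
$h_t,\zeta_t$ come from Lemma~\ref{lem:poisson} with $f_t=r-r_0-g(S_t)\chi_t$.
They are stationary, with $L^2$ norms at most $C\|g\|_\mu$. Within a phase,
$x_t:=z_t+h_t-u/\alpha_t$ satisfies Lemma~\ref{lem:energy} with forcing
$r_0+\zeta_t$ and
\[
 v_t=w_t-g(S_t),\qquad c_t=(\Phi u-g)(S_t)-\alpha_t\ip{\varphi_t}{h_t}.
\]
Write $L_t^-$ and $L_t$ for the energy before and after a possible restart, with
$L_N^-:=0$. Then
\begin{align}
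 L_{t+1}^-+\kappa v_t^2&\le L_t+c_t^2+2\alpha_t\ip{r_0+\zeta_t}{x_t}
 +2\alpha_t\|r_0+\zeta_t\|^2,\label{eq:epoch}\\
 L_t&\le L_t^-+\bigl(2\alpha_t\|h_t\|^2+2\|u\|^2/\alpha_t\bigr)
 \mathbf 1\{\text{a phase starts at }t\}.\label{eq:restart}
\end{align}
Both $\alpha_t$ and $x_t$ are $\cF_t$-measurable, so
$\alpha_t\ip{\zeta_t}{x_t}$ is an integrable martingale difference.

\subsection{Proof of Theorem~\ref{thm:width}}

\begin{proof}[Part (a)]
Let $r_0=(I+N\Sigma)^{-1}r$. Then
$\omega_N^2=\|r_0\|^2+N\|\Phi r_0\|_\mu^2$, and $r-r_0=\E[q(S_t)\varphi_t]$ with
$q=N\Phi r_0$. Take $u=0$ and the function $g$ given by \eqref{eq:lax}, so that
\[
 \|g\|_\mu^2+N\|r_0\|^2\le N\omega_N^2/(1-\gamma)^2 .
\]
Since $2\alpha_t\ip{r_0}{x_t}\le L_t/N+N\|r_0\|^2$, inequalities
\eqref{eq:epoch} and \eqref{eq:restart} give
\[
 \E L_{t+1}^-+\kappa\E v_t^2\le(1+1/N)\E L_t^-+CN\omega_N^2 .
\]
Iterating, $\E L_t^-\le CN^2\omega_N^2$ throughout the epoch. Summing then shows
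that $\sum\E v_t^2$, and hence $\sum\E w_t^2$, is at most $CN^2\omega_N^2$ over
the epoch.

By \eqref{eq:budget}, the phases of level at least two contribute at most
$2\sqrt N\le CN\omega_N$ to $\|D_n\|$. A phase of level one that has started is
still running at the deterministic time $t=\min(n,2N-1)$, where
$\|z_{t+1}^-\|^2\le CL_{t+1}^-+2\|h_{t+1}\|^2$. So the epoch contributes at most
$CN\omega_N$ to $\|D_n\|_2$. Because $N\omega_N^2$ is nondecreasing, summing over
$N=2^k\le n$ gives
\begin{equation}\label{eq:moments}
 \E\sum_{t\le n}w_t^2+\E\|D_n\|^2\le Cn^2\omega_n^2 .
\end{equation}
With \eqref{eq:identity}, this proves the mean-square bound.

For the radius, put $U_n:=n+\sum_{t\le n}w_t^2$. Then $\widehat V_n\le CU_n$, and
$U_n\le Cn^3$ because $\|z_t\|\le2t$. Let $j$ be the first index with
$\lambda_j\le\min\{(\log\log n/U_n)^{1/2},1/(2b_n)\}$. Then $\lambda_j$ is at
least $1/e$ times this minimum, and $\log(1/\pi_j)\le C\log\log n$. Hence
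\[
 n\rad_n\le B\|D_n\|+C(U_n\log\log n)^{1/2}.
\]
Take expectations and use \eqref{eq:moments} and $n\le2n^2\omega_n^2$.
\end{proof}

\begin{proof}[Part (b)]
Put $b=\min(B,1/2)$. For $\|\theta\|\le b$, let $Q_\theta$ be the law under which,
given the states, the rewards are independent signs with means
$\ip{\chi_t}{\theta}$. It satisfies the assumptions with $\theta^*=\theta$. Take
$\theta=b(I+n\Sigma)^{-1}r/(4\omega_n)$. Then
$\|\theta\|^2+n\|\Phi\theta\|_\mu^2=b^2/16$ and $\ip{r}{\theta}=b\omega_n/4$.
Moreover,
\[
 \mathrm{KL}(Q_\theta\|Q_0)\le n\E\ip{\chi_t}{\theta}^2
 \le4n\|\Phi\theta\|_\mu^2\le1/16 .
\]
By Pinsker's inequality, the two laws differ by less than $1/4$ on every event.
Under $Q_0$, the interval therefore contains both $0$ and $b\omega_n/4$ with
probability at least $1/4$.
\end{proof}

\section{Proofs of the Limit Theorems}

\subsection{Proof of Theorem~\ref{thm:imbalance}}

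\begin{proof}
Shift time so that the recursion starts at $0$ and $z_N=J_Nr$. The constants in
Steps 1 and 2 depend only on $(\gamma,C_0,\rho)$.

\emph{Step 1: $T_{0:k}x\to0$ almost surely.} Let $\bar A=\E A_t$ and
$G=I-\alpha\bar A^*$. We have $\ip{x}{\bar Ax}\ge(1-\gamma)\|\Phi x\|_\mu^2$ and
$\|\bar A^*x\|\le\|A_t^*x\|_2\le2\|\Phi x\|_\mu$. Hence
$\|Gx\|^2\le\|x\|^2-\alpha(1-\gamma)\|\Phi x\|_\mu^2$, and
\[
 \sum_{t\ge0}\|\Phi G^tx\|_\mu^2\le\frac{\|x\|^2}{\alpha(1-\gamma)} .
\]
It follows that $G^t\bar A^*x=\bar A^*G^tx\to0$. Since $\bar A$ is injective,
$\bar A^*$ has dense range. As $\|G\|\le1$, we conclude that $G^tx\to0$ for every
$x$.

Now $T_{0:k}x-G^kx=J_kf$, where $f_t=\alpha(\bar A^*-A_t^*)G^tx$ is centered and
$\sum_t\|f_t\|_2^2\le C\alpha\|x\|^2$. By Lemma~\ref{lem:poisson}, the limit
$Y(x):=\lim_k\|T_{0:k}x\|$ satisfies $\E Y(x)^2\le C\alpha\|x\|^2$ under
stationarity. For any $m$, we have $\|T_{0:m}x-x\|\le4\alpha m\|x\|$, so
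$Y(x)\le\lim_k\|T_{m:k}x\|+8\alpha m\|x\|$. By uniform ergodicity, from any
initial state $s$,
\[
 \E_sY(x)^2\le C(\alpha+\rho^m+\alpha^2m^2)\|x\|^2 .
\]
Choose $m$ and then $\alpha_0$ so that the right side is at most $\|x\|^2/2$. By
the Markov property at time $k$, $\E_sY(x)^2\le\frac12\E_s\|T_{0:k}x\|^2$ for
every $k$. Letting $k\to\infty$ gives $\E_sY(x)^2\le\frac12\E_sY(x)^2$. Thus
$Y(x)=0$ almost surely, for all $s$ and $x$.

\emph{Step 2: $\E\|z_N\|^2=o(N)$.} For a square-integrable stationary forcing
$f_t=f(S_t,S_{t+1})$, define the subadditive quantity
\[
 [f]:=\limsup_N N^{-1/2}\|J_Nf\|_2,\qquad
 \Lambda:=\sup\{[f]:\E f_t=0,\ \|f_t\|_2\le1\}.
\]
Lemma~\ref{lem:poisson} gives $\Lambda<\infty$. Write $g\chi$ for the forcing
$g(S_t)\chi_t$. We first claim that
\begin{equation}\label{eq:null}
 [g\chi]=0\qquad\text{for every }g\in\cV .
\end{equation}
If $g=\Phi u$, the forcing is $(I-T_t)u/\alpha$, so
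$J_N(g\chi)=(u-T_{0:N}u)/\alpha$ is bounded. For general $g$,
Lemma~\ref{lem:energy} with $c_t=-g(S_t)$ and no other forcing gives
$[g\chi]\le2\alpha^{-1/2}\|g\|_\mu$. Approximation proves \eqref{eq:null}.

Now let $f$ be centered, and decompose it in reverse time:
\[
 \widetilde h_t:=\sum_{j\ge1}\E[f_{t-j}\mid S_t],\qquad
 \widetilde\zeta_t:=f_t+\widetilde h_t-\widetilde h_{t+1}.
\]
By \eqref{eq:gap} for $P^*$, $\|\widetilde h_t\|_2\le C\|f_t\|_2$. By the Markov
property, $\widetilde\zeta_t$ has mean zero given $(S_{t+1},S_{t+2},\ldots)$.
This sequence determines $T_{t+1:N}$ and all later terms of
$J_N\widetilde\zeta$, so those terms are orthogonal:
\[
 \|J_N\widetilde\zeta\|_2^2=\sum_{k=1}^N\E\|T_{1:k}\widetilde\zeta_0\|^2=o(N).
\]
The last equality uses Step 1, conditionally on $(S_0,S_1)$, and dominated
convergence. Put $c(S_t):=\alpha\ip{\varphi_t}{\widetilde h_t}$. Summation by
parts gives
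\[
 J_Nf=J_N\widetilde\zeta+\widetilde h_N-T_{0:N}\widetilde h_0-J_N(c\chi),
\]
so $[f]\le[c\chi]$. Apply \eqref{eq:lax} with $q=(I-\gamma P^*)c$. This gives
$g\in\cV$ such that $(c-g)\chi$ is centered and $\|g\|_\mu\le C\|c\|_\mu$. By
\eqref{eq:null},
\[
 [f]\le[(c-g)\chi]\le C\Lambda\|c\|_\mu\le C\alpha\Lambda\|f_t\|_2 .
\]
Thus $\Lambda\le C\alpha\Lambda$. After decreasing $\alpha_0$, this forces
$\Lambda=0$. Since $r-w^*\chi$ is centered,
$[r]\le[r-w^*\chi]+[w^*\chi]=0$.

\emph{Step 3: the maximum.} Use \eqref{eq:epoch} for a single phase with
$g=w^*$, $u=0$, and $r_0=0$. It reads
$L_{t+1}\le L_t+a_t+2\alpha\ip{\zeta_t}{x_t}$, where $a_t\ge0$ is stationary and
integrable. By Step 2, $\max_{t\le N}\E\|x_t\|^2=o(N)$. Let $\tau$ be the first
time that $L_t>\varepsilon N$, and put
$M_t:=\sum_{i<t\wedge\tau}2\alpha\ip{\zeta_i}{x_i}$. For any $b>0$,
\[
 \E M_N^2\le\sum_{t<N}\E\bigl[\|\zeta_t\|^2\min(\|x_t\|^2,2\varepsilon N/\alpha)\bigr]
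 \le b\,o(N^2)+\frac{2\varepsilon N^2}{\alpha}\E\bigl[\|\zeta_0\|^2;\|\zeta_0\|^2>b\bigr].
\]
So $\max_{t\le N}|M_t|=o_p(N)$ by Doob's inequality. Fix an integer
$J>2\E a_0/\varepsilon$ and put $t_j=\lfloor jN/J\rfloor$. On $\{\tau\le N\}$,
\[
 \varepsilon N<L_\tau\le\max_{j<J}\Bigl(L_{t_j}+\sum_{t_j\le t<t_{j+1}}a_t\Bigr)
 +2\max_{t\le N}|M_t| .
\]
By the ergodic theorem, the right side is at most $\varepsilon N/2+o_p(N)$. Hence
$\Pr(\tau\le N)\to0$ for every $\varepsilon$. Also
$\max_{t\le N}\|h_t\|^2=o_p(N)$, because $h_t$ is stationary in $L^2$. This proves
the claim for a stationary start.

For an arbitrary initial state, $z_t$ differs by at most $4m$ from the recursion
started afresh at time $m$, and the law of $S_m$ is within $C_0\rho^m$ of $\mu$.
Let $N\to\infty$ and then $m\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fclt}}

\begin{proof}
Constants may now also depend on $\|w^*\|_\mu$. In the epoch $[N,2N)$, define
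\[
 \alpha_N^{\max}:=\max_t\alpha_t,\qquad Z_N:=\max_t\|D_t-D_{N-1}\| .
\]

\emph{Step 1: stepsizes and imbalance.} Fix $\ell\ge2$ with
$2^{1-\ell}\bar\alpha\le\alpha_0$. For large $N$ the epoch starts above level
$\ell$. The phase of level $\ell$, if it occurs, starts at a stopping time. By the
strong Markov property and Theorem~\ref{thm:imbalance}, the probability that it
exceeds its budget tends to zero. Outside that event,
$\alpha_N^{\max}\le2^{1-\ell}\bar\alpha$, and \eqref{eq:budget} gives
$Z_N\le3\sqrt N/(\ell-1)$. Since $\ell$ can be arbitrarily large,
\[
 \alpha_N^{\max}\pto0,\qquad Z_N/\sqrt N\pto0 .
\]
Apply \eqref{eq:epoch} and \eqref{eq:restart} with $g=w^*$ and $u=0$. Optional
stopping gives $\Pr(\max_tL_t^->aN)\le C/a$. Together with \eqref{eq:budget} and
$\E\max_t\|h_t\|^2\le CN$, this gives $\Pr(Z_N>a\sqrt N)\le C/a^2$. So
$Z_N/\sqrt N$ is uniformly integrable, and $\E Z_N=o(\sqrt N)$. Summing over
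epochs, $\E\max_{s\le n}\|D_s\|=o(\sqrt n)$.

\emph{Step 2: weights.} Apply the same inequalities with $g=w^*$ and a fixed $u$.
The reciprocals of the stepsizes of the phases sum to at most $CN^{1/4}$. Hence,
summing over the epoch,
\[
 \kappa\sum_t\E(w_t-w_t^*)^2\le2N\|\Phi u-w^*\|_\mu^2+CN^{1/4}\|u\|^2
 +C\sum_t\E\bigl[\alpha_N^{\max}(\|h_t\|^2+\|\zeta_t\|^2)\bigr].
\]
The last sum is $o(N)$ by Step 1 and uniform integrability. The first term is an
arbitrarily small multiple of $N$, since $w^*\in\cV$. Therefore
\begin{equation}\label{eq:weights}
 \E\sum_{t\le n}(w_t-w_t^*)^2=o(n).
\end{equation}
Now \eqref{eq:linear} follows from \eqref{eq:identity}, Step 1, and Doob's
inequality. The sequence $w_t^*\delta_t$ consists of stationary, ergodic,
square-integrable martingale differences. Its normalized partial sums therefore
converge weakly to $\sigma W$ \citep[Section 18]{Bill}.

\emph{Step 3: radius.} We have
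$(1-I_t)w_t^2\le4(w_t-w_t^*)^2+4w_t^{*2}\mathbf 1\{|w_t^*|>t^{1/8}/2\}$, so
$\sum_{t\le n}(1-I_t)w_t^2=o_p(n)$. By \eqref{eq:Delta},
$\sum_{t\le n}I_tw_t^2\Delta_t^2=O_p(n^{3/4})$. Also
$n^{1/4}\mathcal E_n=o(n)$. With \eqref{eq:weights} and the ergodic theorem, these
bounds give $\widehat V_n/n\pto\E(w_t^*\delta_t)^2=\sigma^2$.

Fix $\sigma'>\sigma$, and let $j$ be the first index with
$\lambda_j\le(2\log\log n/n)^{1/2}/\sigma'$. Since $\lambda_{j+1}/\lambda_j\to1$,
$\lambda_j$ is asymptotic to this bound. Moreover,
$\log(1/\pi_j)\sim\log\log n$ and $\lambda_jb_n\to0$. Substitution in
\eqref{eq:radius} gives $\rad_n\le\{\sigma'+o_p(1)\}\sqrt{2\log\log n/n}$. Let
$\sigma'\downarrow\sigma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rr}}

\begin{proof}
Take $\gamma=0$ and independent states in $\{0,1,2,\ldots\}$ with probabilities
$p_j$. Let $\varphi(j)$ be the $j$th unit vector of $\ell^2$. The reward is a fair
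sign in state $0$ and equals $\theta_j^*=1/j$ in state $j\ge1$. Up to
normalization, let $r$ have coordinate $1$ at state $0$ and $\sqrt{p_j}/j$ at
state $j\ge1$. Then $r$ is regular and $\sigma>0$.

For $k\ge1$ put $p_k=1/(n_k\sqrt{\alpha_{n_k}})$. Let $n_k$ grow so fast that
$p_0\ge1/2$ and
\[
 k^2\alpha_{n_k}^{1/4}\to0,\qquad
 \sum_{1\le j<k}p_j^{-1/2}=o(\alpha_{n_k}\sqrt{n_k}),\qquad
 \sum_{j>k}\sqrt{p_j}=o(n_k^{-1/2}).
\]
Consider $n=n_k$ and one run, with stepsize $\beta=a_i\alpha_n\le1$. After $N_t(j)$
visits to state $j\ge1$, the error in that coordinate is $-(1-\beta)^{N_t(j)}/j$.
We bound each coordinate's contribution to the partial sum of contrast errors up
to time $s\le n$.
\begin{itemize}[leftmargin=*]
\item Since $\E\sum_t(1-\beta)^{N_t(j)}\le1/(\beta p_j)$, the coordinates
$1\le j<k$ contribute $o_p(\sqrt n)$, uniformly in $s$. The coordinates $j>k$
contribute at most $n\sum_{j>k}\sqrt{p_j}=o(\sqrt n)$.
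\item Coordinate $0$ contributes a sum of independent signs. Each coefficient is
at most a convex combination of geometric return times with parameter $p_0$. This
contribution has second moment $O(n)$, uniformly in $s$.
\item Put $b=\sqrt{p_k}/k^2$. Since $\E[\beta N_n(k)]=O(\sqrt{\alpha_n})$,
coordinate $k$ contributes $-sb+O_p(nb\sqrt{\alpha_n})=-sb+o_p(\sqrt n)$,
uniformly in $s$.
\end{itemize}
The RR weights sum to one, so the combined run has the same expansion. The term
$-sb$ cancels in the self-normalizer, and the half-width is $O_p(n^{-1/2})$. The
center has error $-b+O_p(n^{-1/2})$, and
$\sqrt n\,b=\alpha_n^{-1/4}/k^2\to\infty$.
\end{proof}

\section{Proof for the Projected Bellman Solution}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
Constants may depend on the instance. For the analysis, continue \eqref{eq:lag}
to time $2n$, and take $n$ large.

\emph{Step 1: energy.} Let $h_t,\zeta_t$ come from Lemma~\ref{lem:poisson} with
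$f_t=r-w_t^*\chi_t$. Then $x_t=z_t+h_t-u/\alpha$ satisfies Lemma~\ref{lem:energy}
with forcing $\zeta_t$, $v_t=w_t-w_t^*$, and
\[
 c_t=(\Phi u-w^*)(S_t)-\alpha\ip{\varphi_t}{h_t}
 -\alpha\sum_{i=(t-m)\vee1}^{t-1}\ip{\varphi_t}{f_i-v_i\chi_i}.
\]
A sum of at most $m$ consecutive $f_i$ has second moment at most $Cm$. Splitting
$c_t$ into four terms therefore gives
\[
 \sum_{t<s}\E c_t^2\le Cs\bigl(\|\Phi u-w^*\|_\mu^2+\alpha\bigr)
 +16\alpha^2m^2\sum_{t<s}\E v_t^2,
\]
and $16\alpha^2m^2\le\kappa/2$. By \eqref{eq:source} with $T=\alpha n$, we can
choose $u$ with $n\|\Phi u-w^*\|_\mu^2+\|u\|^2/\alpha\le C\alpha n$. Summing
\eqref{eq:energy} yields
\begin{equation}\label{eq:lagmoments}
 \sum_{t<2n}\E(w_t-w_t^*)^2\le C\alpha n,\qquad \max_{s\le2n}\E\|z_s\|^2\le Cn .
\end{equation}

\emph{Step 2: a pathwise bound.} Let $z^{(j)}$ solve \eqref{eq:lag} with $r$
replaced by $r\mathbf 1\{t>j\}$. By stationarity, $z_s^{(j)}$ has the law of
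$z_{s-j}$. The difference $d=z-z^{(j)}$ has forcing $r\mathbf 1\{t\le j\}$. It
satisfies Lemma~\ref{lem:energy} with $v_t=\alpha\ip{\varphi_t}{d_{t-m}}$ and
$c_t=-\alpha\ip{\varphi_t}{d_t-d_{t-m}}$, where
\[
 \sum_{t<s}c_t^2\le\alpha^2m^2\Bigl(2j+8\sum_{t<s}v_t^2\Bigr)
 \le j+\kappa\sum_{t<s}v_t^2 .
\]
So $M=\max_{t\le2n}\|d_t\|$ obeys $\frac34\alpha M^2\le j+2\alpha jM+2\alpha j$,
which gives $M\le C(j+1/\alpha)$. Taking $j=2n$ shows that $\|z_t\|\le Cn$ for
$t\le2n$.

\emph{Step 3: the imbalance term.} Conditioning on $\cF_{t-m}$ gives
$\alpha^2\E\|\Phi z_{t-m}\|_\mu^2\le\E w_t^2+Cn^2\rho^m$. Hence
$\sum_{s\le n+1}\E\|\Phi z_s\|_\mu^2\le Cn/\alpha^2$. For each $s\le n+1$, some
$0\le j\le n^{1/4}$ therefore has
$\E\|\Phi z_{s-j}\|_\mu^2\le Cn^{3/4}/\alpha^2$. By Step 2,
$\max_{s\le n+1}\E\|\Phi z_s\|_\mu^2=o(n)$. For any $\theta\in\cH$,
\[
 |\ip{\theta^*}{z_s}|\le\|\theta^*-\Sigma\theta\|\,\|z_s\|
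 +\|\Phi\theta\|_\mu\|\Phi z_s\|_\mu .
\]
Since $\Sigma$ has dense range, \eqref{eq:lagmoments} gives
$\max_{s\le n}\E\ip{\theta^*}{D_s}^2=o(n)$.

\emph{Step 4: the noise term.} Every $g\in\cV$ satisfies $\E[g(S_t)\delta_t]=0$.
By \eqref{eq:gap}, for $g,g'\in\cV$,
\begin{equation}\label{eq:cov}
 |\E[g(S_t)\delta_t\,g'(S_{t+k})\delta_{t+k}]|\le C\rho^{k/2}\|g\|_\mu\|g'\|_\mu .
\end{equation}
Now fix $u\in\cH$, independent of $n$. Put $y_t=\alpha z_{t-m}-u$ and
$\xi_t=\ip{\varphi_t}{y_t}\delta_t$, so that
$(w_t-w_t^*)\delta_t=\xi_t+(\Phi u-w^*)(S_t)\delta_t$. If $k\ge m/2$, conditioning
on $\cF_{t+k+1-m/2}$ gives $\E\xi_t\xi_{t+k}=O(n^2\rho^{m/2})$. If $k<m/2$, both
$y_t$ and $y_{t+k}$ are $\cF_{t-m/2}$-measurable. Given that field, the law of the
process from time $t$ on is within $C_0\rho^{m/2}$ of the stationary law. So
\eqref{eq:cov} gives
\[
 |\E\xi_t\xi_{t+k}|\le
 C\rho^{k/2}\,\E\bigl[\|\Phi y_t\|_\mu\|\Phi y_{t+k}\|_\mu\bigr]+O(n^2\rho^{m/2}).
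\]
Likewise, $\E\|\Phi y_t\|_\mu^2\le\E\{w_t-\Phi u(S_t)\}^2+O(n^2\rho^m)$. Since
$n^4\rho^{m/2}\to0$, these bounds, \eqref{eq:lagmoments}, and \eqref{eq:cov} give
\[
 \max_{s\le n}\E\Bigl(\sum_{t\le s}(w_t-w_t^*)\delta_t\Bigr)^2
 \le Cn\bigl(\alpha+\|\Phi u-w^*\|_\mu^2\bigr)+o(1),
\]
with $C$ independent of $u$. The left side is therefore $o(n)$. With Step 3 and
\eqref{eq:identity}, this proves the first claim.

By Lemma~\ref{lem:poisson}, $w_t^*\delta_t$ is a stationary martingale difference
plus an $L^2$ coboundary, so its partial sums obey the FCLT with variance
$\sigma^2$. By the first claim, replacing $X_s-s\psi$ with these sums changes
$\sqrt n(\widehat\psi_n-\psi)$ and $(\widehat V_n^{\rm SN})^{1/2}$ by $o_p(1)$.
Continuous mapping completes the proof.
\end{proof}

\end{document}
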